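# An Edgeworth Expansion for Peng's Central Limit Theorem through Responsive Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We identify the first correction term in Peng's central limit theorem in every dimension. The increments are assumed to be centered, with uniformly nondegenerate covariances and uniformly integrable third moments. The measurement $\phi$ is Lipschitz, with a Hölder gradient on each cell cut out by finitely many hyperplanes. Then
$$\mathbb E\Big[\phi\Big(\frac{S_n}{\sqrt n}\Big)\Big]=\mathbb E[\phi(X)]+\frac1{6\sqrt n}\,\max\, E\int_0^1\kappa_t:D^3u(t,X_t)\,dt+o(n^{-1/2}).$$
Here $X$ is $G$-normal, $u$ solves the $G$-heat equation, and $\kappa_t$ is an admissible third-moment tensor. The maximum runs over the controlled martingales whose terminal law is a responsive distribution of $\phi$. We assume neither a third derivative of $u$ nor uniqueness of the responsive distribution. The derivative is shown to exist and to be integrable along every optimal martingale. When several responsive distributions exist, the optimal discrete laws accumulate only at those that maximize the correction. Bounded third moments already give the error bound $O(n^{-1/2})$.

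## 1. Introduction

The theory of sublinear expectations, founded by Peng [19], replaces the law of a random vector by a family of possible laws. Let $\Xi$ be a family of centered laws on $\mathbb R^d$ with bounded third moments. Let $\xi_1,\xi_2,\dots$ be independent and identically distributed in Peng's sense, with $\mathbb E[f(\xi_1)]=\sup_{\nu\in\Xi}\int f\,d\nu$. We take $\Xi$ convex, which does not change $\mathbb E$. Put
$$a(\nu)=\int y^{\otimes2}d\nu,\qquad \kappa(\nu)=\int y^{\otimes3}d\nu,\qquad \mathcal K=\overline{\{(a(\nu),\kappa(\nu)):\nu\in\Xi\}}.$$
Let $\Theta$ be the set of covariances occurring in $\mathcal K$, and let $G(M)=\frac12\max_{a\in\Theta}a:M$. The colon denotes full contraction.

For $S_n=\xi_1+\dots+\xi_n$, Peng's central limit theorem states that $\mathbb E[\phi(S_n/\sqrt n)]\to\mathbb E[\phi(X)]$, where $X$ is $G$-normal. The function $u(t,x)=\mathbb E[\phi(x+\sqrt{1-t}\,X)]$ is the viscosity solution of
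$$\partial_tu+G(D^2u)=0\quad(t<1),\qquad u(1,\cdot)=\phi. \tag{1.1}$$

For a single law and a smooth $\phi$, the next term is the Edgeworth correction $\frac1{6\sqrt n}\kappa:E[D^3\phi(X)]$. See Götze and Hipp [10], and Mykland [17] for expansions for martingales. In the sublinear theory, work has concentrated on upper bounds for the error. Song [20] and Fang, Peng, Shao and Song [8] obtained rates tied to the Hölder exponent of $D^2u$. Krylov [14] obtained $n^{-1/6}$ for Lipschitz $\phi$ without nondegeneracy; see also Huang and Liang [11]. Recently Song [21] reached $(1+\log n)/\sqrt n$ for bounded Lipschitz $\phi$ when the lower variance is positive. We know of no earlier identification of the leading error term, even for $d=1$.

Two obstacles stand in the way. First, the correction involves third derivatives, and solutions of Bellman equations need not have Lipschitz Hessians [9]. The general third-order estimates [1, 3] give integrability only to a small power. Second, the correction must be averaged against a law, and a $G$-normal vector has no single law.

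Pei, Peng, Yue and Zheng [18] attach a law to each measurement $\phi$ in dimension one. Their *responsive distribution* is the terminal law of the optimally controlled diffusion, and they compute it by a backward and a forward tree. We use their notion in any dimension, and let the control carry a third moment as well.

**Definition 1.1 (Responsive scenario).** A *scenario* $\mathcal S$ consists of a continuous martingale $(X_t)_{0\le t\le1}$ with $X_0=0$ and a progressively measurable process $(a_t,\kappa_t)\in\mathcal K$, on some filtered probability space, such that $X$ has quadratic variation $\int_0^ta_s\,ds$. It is *responsive* if $E\phi(X_1)=\mathbb E[\phi(X)]$. The law of $X_1$ is then a *responsive distribution* of $\phi$.

Responsive scenarios resolve both obstacles. They supply the law, and their optimality supplies the regularity. Indeed, mollifying $u$ at scale $r$ changes its initial value and its mean terminal value by $O(r^{1+\gamma})$, for some $\gamma>0$. Along an optimal path, Itô's formula then gives the same bound for the averaged residual of the linear equation selected by the control. That residual, divided by $r$, controls the part of $D^3u$ at scale $r$, and the resulting series converges. We show that this argument survives for nearly optimal random walks with only three moments.

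Several ingredients come from earlier work. Mollifying supersolutions, and giving the equation and the scheme symmetric roles, are ideas of Krylov [13, 14]. Integrating errors against the optimal dynamics is the principle of Evans's adjoint method [7]. Lemma 3.4 is a pointwise estimate in the manner of Calderón and Zygmund [2]. The compactness step follows Kushner and Dupuis [15] and Dolinsky, Nutz and Soner [5].

Section 2 describes the recursions and states the results. Section 3 proves a consistency estimate. Section 4 integrates it along optimal paths and proves the theorems. Section 5 gives examples, and Section 6 concludes. The lemmas are proved in Appendix A.

## 2. Backward and Forward Recursions and the Main Results

### 2.1 The two recursions

**Assumption 2.1.** There is $\lambda\in(0,1]$ such that every $\nu\in\Xi$ is centered, $\lambda I\le a(\nu)\le\lambda^{-1}I$, and $\int|y|^3d\nu\le\lambda^{-1}$.

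**Assumption 2.2.** The function $\phi$ is Lipschitz. There are $\gamma\in(0,1]$ and a finite, possibly empty, union $H$ of hyperplanes such that $D\phi$ exists and is uniformly $\gamma$-Hölder on each component of $\mathbb R^d\setminus H$.

This includes all $C_b^2$ functions, as well as calls, butterflies and $\max_ix_i$. For the expansion we also need uniform integrability:
$$\lim_{R\to\infty}\ \sup_{\nu\in\Xi}\int_{|y|>R}|y|^3\,d\nu=0. \tag{2.1}$$

Let $h=n^{-1/2}$. The backward recursion is
$$\mathcal Tf(x)=\sup_{\nu\in\Xi}\int f(x+hy)\,\nu(dy),\qquad U(t,\cdot)=\mathcal T^{\lfloor n(1-t)\rfloor}\phi\quad(t\le1).$$
By the definition of independence, $U(0,0)=\mathbb E[\phi(S_n/\sqrt n)]$.

The forward recursion follows a *strategy*. This is an adapted sequence $Y_1,Y_2,\dots$ such that the conditional law $\nu_j$ of $Y_{j+1}$ given $\mathcal F_j$ belongs to $\Xi$. We set $X_{jh^2}=h(Y_1+\dots+Y_j)$ and interpolate linearly. For Lipschitz $f$, dynamic programming gives
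$$\mathcal T^mf(x)=\sup_{\text{strategies}}Ef(x+X_{mh^2}).$$
Likewise $u(0,0)$ is the supremum of $E\phi(X_1)$ over scenarios [4, 5]. Here any admissible $a_t$ can be completed to a pair $(a_t,\kappa_t)$ by measurable selection.

### 2.2 Main results

Constants $C$ and $c>0$ depend only on $d,\lambda,\gamma$, the Lipschitz and Hölder constants in Assumption 2.2, and the number of hyperplanes. By $D^3u(t,x)$ we mean the derivative of $D^2u(t,\cdot)$ at $x$, where it exists.

**Theorem 2.3 (Edgeworth expansion).** *Let Assumptions 2.1 and 2.2 hold.*

*(i) For all $n$, $\ \big|\mathbb E[\phi(S_n/\sqrt n)]-\mathbb E[\phi(X)]\big|\le Cn^{-1/2}$.*

*(ii) In every responsive scenario, $D^3u(t,X_t)$ exists $dt\otimes dP$-almost everywhere, and $E\int_0^1|D^3u(t,X_t)|\,dt\le C$. Hence*
$$J(\mathcal S)=\frac16E\int_0^1\kappa_t:D^3u(t,X_t)\,dt$$
*is well defined.*

*(iii) If (2.1) also holds, then $J$ attains a maximum $A(\phi)$ over responsive scenarios, and*
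$$\mathbb E[\phi(S_n/\sqrt n)]=\mathbb E[\phi(X)]+A(\phi)\,n^{-1/2}+o(n^{-1/2}).$$

**Theorem 2.4 (Selection of the responsive distribution).** *Let Assumptions 2.1 and 2.2 and condition (2.1) hold. Let $X^n$ be generated by strategies with*
$$E\phi(X^n_1)\ge\mathbb E[\phi(S_n/\sqrt n)]-o(n^{-1/2}).$$
*Then the laws of $X^n$ are tight in $C([0,1];\mathbb R^d)$. Every limit point is the law of the martingale in a responsive scenario that maximizes $J$.*

### 2.3 Notation and two classical estimates

Write $z=(t,x)$, $\zeta=(s,y)$, $|\zeta|=|s|^{1/2}+|y|$, and $Q_r(z)=\{z+\zeta:|\zeta|\le r\}$. In the order $|\beta|$ of a derivative $\partial^\beta$, and in the degree of a polynomial, time counts twice. Let $\mathcal P_m$ be the polynomials of degree at most $m$, and let $P_z^mf\in\mathcal P_m$ be the Taylor polynomial of $f$ at $z$. Define
$$L_af=-\partial_tf-\tfrac12a:D^2f,\qquad L^h_\nu f(t,x)=h^{-2}\Big(f(t,x)-\int f(t+h^2,x+hy)\,\nu(dy)\Big).$$
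The operators $L^h_\nu$ and $L_{a(\nu)}$ agree on $\mathcal P_2$.

For a function $F$ of the point and the control, put
$$\langle F\rangle=E\int_0^1F(t,X_t,a_t,\kappa_t)\,dt\qquad\text{or}\qquad\langle F\rangle=h^2\sum_{j<n}EF(jh^2,X_{jh^2},\nu_j),$$
for a scenario or a strategy respectively. In the second case $a,\kappa$ stand for $a(\nu_j),\kappa(\nu_j)$. Convolutions act on $z\in\mathbb R^{1+d}$ with the control held fixed.

For a kernel $K$, let $K_r(s,y)=r^{-d-2}K(s/r^2,y/r)$. We fix three kernels, all even in $y$:

- $\omega$ is the probability density proportional to $(1+|\zeta|)^{-d-7}$;
- $\eta$ is a Schwartz probability density whose Fourier transform has compact support;
- $\chi$ is real, with $\hat\chi\in C_c^\infty$ equal to $1$ on a ball about $0$ containing $\operatorname{supp}\hat\eta$.

Thus $\chi_r*\eta_r=\eta_r$, and convolution with $\chi_r$ preserves polynomials. For $\rho\le r$ we shall freely use the elementary bounds
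$$\begin{gathered}\omega_\rho*\omega_r\le C\omega_r\le C\,\omega_r*\eta_\rho,\qquad \omega_r(\zeta+\zeta')\le C\omega_r(\zeta)\ \ \text{if }|\zeta'|\le4r,\\ \omega_\rho(\zeta)\le C(\rho/r)^5\omega_r(\zeta)\ \ \text{if }|\zeta|\ge r/4.\end{gathered}\tag{2.2}$$
Sums over scales run over powers of $2$.

We use two results from parabolic theory.

**(EK)** *The Evans–Krylov estimate* [23]. Let $F$ be convex and uniformly elliptic, with $F(0)=0$. If $f$ is a continuous viscosity solution of $\partial_tf+F(D^2f)=0$ in $Q_4$, then $\partial_tf$ and $D^2f$ have Hölder norms at most $C\sup_{Q_4}|f|$ in $Q_1$. The exponent and the constant depend only on $d$ and the ellipticity constants.

**(LM)** *The local maximum principle* [16, Chapter VII]. If $f\in C^{1,2}(Q_{4r})$ and $\partial_tf+G(D^2f)\ge-b$ for a constant $b\ge0$, then
$$\sup_{Q_r}f\le Cr^{-d-2}\int_{Q_{4r}}|f|+Cbr^2.$$

## 3. Analysis of the Backward Recursion

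Assumptions 2.1 and 2.2 are in force from now on. Since $D\phi$ is bounded, we may decrease $\gamma$, and we assume $\gamma\le\lambda^2/24$. Let $\varepsilon$ be the largest power of $2$ not exceeding $h^{1-\gamma/4}$. Then
$$h/\varepsilon\le2h^{\gamma/4},\qquad\varepsilon^{1+\gamma}\le h^{1+\gamma/2}. \tag{3.1}$$
We take $n\ge C$, so that $h/\varepsilon$ is as small as needed.

Extend both $u$ and $U$ to $t>1$ by $E\phi(x+\sqrt{t-1}\,N)$, with $N$ a standard Gaussian vector. The letter $v$ stands for either extended function. The Lipschitz property of $\phi$ gives
$$|v(z+\zeta)-v(z)|\le C(h+|\zeta|), \tag{3.2}$$
where $h$ can be dropped for $u$. By (EK) and scaling, $|\partial_tu|+|D^2u|\le C|1-t|^{-1/2}$. Since $u$ is continuous across $t=1$, the distribution $L_au$ is a locally integrable function. Moreover,
$$L_au\ge0\quad(t<1,\ a\in\Theta),\qquad L^h_\nu U\ge0\quad(t\le1-h^2,\ \nu\in\Xi). \tag{3.3}$$

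### 3.1 The terminal layer and the root

Let $p(x)=D\phi(x)$ off $H$, let $p=0$ on $H$, and put $\ell_x(x+y)=\phi(x)+p(x)\cdot y$. The curvature of $\phi$ at scale $r$ is measured by
$$k(x,r)=r^{\gamma-1}+\big(r+\operatorname{dist}(x,H)\big)^{-1}.$$
Set
$$\delta(z)=\varepsilon+|1-t|^{1/2},\qquad B(z)=\frac{k(x,\delta(z))}{\delta(z)},\qquad\Lambda(z)=k(x,|1-t|^{1/2})\,\mathbf 1_{\{t>1-h^2\}}.$$

**Lemma 3.1.** *For every scenario or strategy, every $t\in[\frac12,1]$ (a grid time in the second case), and all $x$ and $r>0$,*
$$Ek(x+X_t,r)\le C(r+h)^\gamma/r.$$

**Lemma 3.2.**

*(a) For all $r>0$, $\ |v(1+s,x+y)-\ell_x(x+y)|\le Ck(x,r)(r^2+|s|+|y|^2)$.*

*(b) If $t=1+\rho^2$ with $\rho>0$, then $|\partial_tv(z)|+|D^2v(z)|\le Ck(x,\rho)$ and*
$$|v-P^2_zv|(z+\zeta)\le Ck(x,\rho)\,|\zeta|^2\min(1,|\zeta|/\rho).$$

*(c) Almost everywhere, $L_au\ge-C\Lambda$ and $L^h_\nu U\ge-C\Lambda$.*

*(d) On $\{t\le1\}$, $\ \omega_\varepsilon*\Lambda\le C\varepsilon B$.*

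*(e) For every scenario or strategy and $h\le r\le1$,*
$$\langle\omega_r*\Lambda\rangle\le Cr^{1+\gamma},\qquad\langle B\rangle+\langle\omega_r*B\rangle\le C.$$

**Lemma 3.3.** *Let $h\le r\le1$. Let $K$ be a probability density, even in $y$, with $\int|\zeta|^2K\le Cr^2$, and put $F=K*v$. For every scenario or strategy,*
$$|F(0,0)-v(0,0)|+|EF(1,X_1)-E\phi(X_1)|\le Cr^{1+\gamma}.$$

These lemmas are proved in Appendices A.1–A.3. For $v=u$ and a scenario, the same proofs give Lemma 3.1, Lemma 3.2(c), the first bound in (e), and Lemma 3.3 with $h=0$.

### 3.2 Consistency measured by the residual

The next lemma bounds third-order behavior by averages of $|L_af|$, for any one matrix $a$. We will take $a$ to be the control currently in use.

**Lemma 3.4.** *Let $a\in\Theta$. Let $f$ be continuous with $|f(z+\zeta)-f(z)|\le C(1+|\zeta|)$, and suppose that $L_af$ is a uniformly locally integrable function. Put*
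$$g_r=\omega_r*|L_af|,\qquad\Psi_a=1+\sum_{\varepsilon\le r\le1}g_r/r.$$

*(a) The polynomial $P=P^2_z(\chi_\varepsilon*f)$ satisfies $\omega_\rho*|f-P|\,(z)\le C\rho^3\Psi_a(z)$ for all $\rho\ge\varepsilon$.*

*(b) For dyadic $\rho\le R\le1$, $\ |D^3(\chi_\rho-\chi_R)*f|\le C\sum_{\rho\le r<R}g_r/r$.*

*(c) If $\sum_{r\le1}g_r(z)/r<\infty$, then $P^3_z(\chi_r*f)$ converges, along dyadic $r\to0$, to a polynomial $P$ with $\omega_\rho*|f-P|\,(z)=o(\rho^3)$ as $\rho\to0$.*

From here on we treat two cases together. The functions $\Psi_a$ and $P$ refer to the $f$ in the table.

| Case | $v$ | $w$ | $f$ | tested along |
|---|---|---|---|---|
| $(+)$ | $u$ | $\eta_\varepsilon*u$ | $u$ | a strategy |
| $(-)$ | $U$ | $\eta_\varepsilon*U$ | $w$ | a scenario |

Put $\Phi_a=\Psi_a+B$. An increment with only three moments can land far away, at a point chosen by the controller. The averaged bound in Lemma 3.4(a) does not control such a jump. In each case, however, a pointwise bound holds on the side that we need.

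**Lemma 3.5.** *Let $\nu\in\Xi$, $a=a(\nu)$, and let $P$ be as in Lemma 3.4(a). In case $(\pm)$, for all $z$ and $\zeta$,*
$$\pm(f-P)(z+\zeta)\le C\,\Phi_a(z)\,(\varepsilon+|\zeta|)^3.$$

Lemmas 3.4 and 3.5 are proved in Appendices A.4 and A.5. Now define
$$\theta_n=\sup_{\nu\in\Xi}\int(1+|y|)^3\min\Big(1,\frac{h(1+|y|)}\varepsilon\Big)\,\nu(dy).$$
We always have $\theta_n\le C$. Under (2.1), $\theta_n\to0$.

**Proposition 3.6 (Consistency).** *Let $\nu\in\Xi$ have moments $(a,\kappa)$. In case $(\pm)$, everywhere on $\mathbb R^{1+d}$, we have $|D^3w|\le C\Psi_a$ and*
$$\pm\Big(L^h_\nu w-L_aw+\frac h6\,\kappa:D^3w\Big)\ge-Ch\,\theta_n\,\Phi_a. \tag{3.4}$$

*Proof.* Fix $z$. Let $P'=\eta_\varepsilon*P$ in case $(+)$ and $P'=P$ in case $(-)$. Then $P'\in\mathcal P_2$, and $w-P'$ equals $\eta_\varepsilon*(f-P)$ or $\chi_\varepsilon*(f-P)$ respectively. Lemma 3.4(a) gives
$$|\partial^\beta(w-P')|\le C\varepsilon^{3-|\beta|}\Psi_a(z)\quad\text{on }Q_\varepsilon(z),\quad|\beta|\le4. \tag{3.5}$$
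This contains the bound on $D^3w$. Since $\eta\ge0$, the conclusion of Lemma 3.5 holds for $w-P'$ as well.

Let $\mathcal R(\zeta)=(w-P_z^3w)(z+\zeta)$. For $|\zeta|\le\varepsilon$, Taylor's formula and (3.5) give $|\mathcal R(\zeta)|\le C\Psi_a(z)|\zeta|^4/\varepsilon$. For $|\zeta|>\varepsilon$, (3.5) bounds $|P^3_zw-P'|(z+\zeta)$ by $C\Psi_a(z)|\zeta|^3$. Thus, for all $\zeta$,
$$\pm\mathcal R(\zeta)\le C\Phi_a(z)|\zeta|^3\min(1,|\zeta|/\varepsilon).$$
The terms $sy_i$ of the Taylor polynomial have mean zero. Hence the bracket in (3.4) equals $-h^{-2}\int\mathcal R(h^2,hy)\,\nu(dy)$, and (3.4) follows. ∎

## 4. Expansion along the Responsive Distribution

### 4.1 The third derivative

**Proposition 4.1.** *In every responsive scenario, $D^3u(t,X_t)$ exists almost everywhere. For dyadic $R\le1$,*
$$\langle|D^3u-D^3(\chi_R*u)|\rangle\le CR^\gamma. \tag{4.1}$$

*Proof.* Take $h=0$, $r\le1$ and $F=\omega_r*\eta_r*u$. Lemma 3.2(c) gives $|L_au|\le L_au+C\Lambda$. By (2.2),
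$$\omega_r*|L_au|\le C\big(L_aF+C\omega_r*\Lambda\big).$$
Itô's formula, Lemma 3.3 and responsiveness give
$$\langle L_aF\rangle=F(0,0)-EF(1,X_1)\le Cr^{1+\gamma}.$$
With Lemma 3.2(e), we obtain
$$\langle\omega_r*|L_au|\rangle\le Cr^{1+\gamma}. \tag{4.2}$$
Consequently the hypothesis of Lemma 3.4(c) holds at almost every $z=(t,X_t)$, with $a=a_t$.

Fix such a $z$ with $t<1$, and let $P$ be the limiting polynomial. Its part of degree at most two is $P^2_zu$. Therefore, as $\rho\to0$, the functions
$$u^\rho(s,y)=\rho^{-3}(u-P_z^2u)(t+\rho^2s,x+\rho y)$$
converge in $L^1_{\rm loc}$ to the cubic part of $P$. On any fixed compact set and for small $\rho$, they solve
$$\partial_su^\rho+G_\rho(D^2u^\rho)=0,\qquad G_\rho(M)=\frac{G(D^2u(z)+\rho M)-G(D^2u(z))}\rho.$$
The operator $G_\rho$ is convex, has the ellipticity constants of $G$, and satisfies $-G(-M)\le G_\rho(M)\le G(M)$. By (LM) applied to $\pm u^\rho$, the family is locally bounded. By (EK), the Hessians converge locally uniformly.

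At $s=0$ this says that $D^2u(t,\cdot)$ is differentiable at $x$, with derivative $D^3P=\lim_rD^3(\chi_r*u)(z)$. Now (4.1) follows from Lemma 3.4(b) and (4.2). ∎

Since $D^3(\chi_1*u)$ is bounded, Theorem 2.3(ii) follows.

### 4.2 Nearly optimal paths

In case $(+)$ take any strategy, and in case $(-)$ any scenario. Put $\Delta=v(0,0)-E\phi(X_1)$.

**Proposition 4.2.** *In case $(\pm)$, if $\Delta\le\varepsilon$, then for every dyadic $R\in[\varepsilon,1]$,*
$$\frac\Delta h\ \ge\ \mp\frac16\big\langle\kappa:D^3(\chi_R*w)\big\rangle-C\Big(R^\gamma+\theta_n+h^{\gamma/4}+\frac{\Delta^+}\varepsilon\Big). \tag{4.3}$$

*Proof.* Let $\mathcal L$ be the operator of the process: $L^h_\nu$ in case $(+)$ and $L_a$ in case $(-)$. By telescoping or by Itô's formula, $\langle\mathcal LF\rangle=F(0,0)-EF(1,X_1)$ for $F=w$ and $F=\omega_r*w$. Lemma 3.3 gives, for $\varepsilon\le r\le1$,
$$\langle\mathcal Lw\rangle\le\Delta+C\varepsilon^{1+\gamma},\qquad\langle\omega_r*\mathcal Lw\rangle\le\Delta+Cr^{1+\gamma}. \tag{4.4}$$
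Proposition 3.6 and Lemma 3.2(c) give
$$\mathcal Lw\ge\mp\frac h6\,\kappa:D^3w-Ch\theta_n\Phi_a-C\omega_\varepsilon*\Lambda. \tag{4.5}$$
In case $(-)$, both sides depend on $\nu$ only through $(a,\kappa)$, and continuously. So (4.5) holds on all of $\mathcal K$, as does the bound $|D^3w|\le C\Psi_a$.

*Step 1: a pointwise bound for the residual.* We claim that, for $\varepsilon\le r\le1$,
$$\omega_r*|L_af|\le C\,\omega_r*\big(\mathcal Lw+Ch\Phi_a+C\Lambda\big). \tag{4.6}$$
In case $(-)$, write $|L_aw|=L_aw+2(L_aw)^-$ and use (4.5). In case $(+)$, use $\omega_r\le C\omega_r*\eta_\varepsilon$ together with
$$\eta_\varepsilon*|L_au|\le L_aw+C\omega_\varepsilon*\Lambda,\qquad L_aw\le L^h_\nu w+Ch\Phi_a.$$
These follow from Lemma 3.2(c) and Proposition 3.6.

*Step 2: summation over scales.* Put
$$e_r=\langle\omega_r*|L_af|\rangle,\qquad I=\langle\Psi_a\rangle=1+\sum_{\varepsilon\le r\le1}e_r/r.$$
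These numbers are finite for each $n$. By (2.2) and Lemma 3.2(e),
$$\langle\omega_r*\Phi_a\rangle\le C+C\sum_{\varepsilon\le\rho\le1}\frac{e_{\max(r,\rho)}}\rho\le CI+C\frac{e_r}\varepsilon.$$
Average (4.6) and use (4.4) to get
$$e_r\le C\big(\Delta^++r^{1+\gamma}+hI\big)+C\frac h\varepsilon e_r.$$
Since $h/\varepsilon$ is small, the last term can be absorbed. Dividing by $r$ and summing then gives $I\le C+C\Delta^+/\varepsilon+C(h/\varepsilon)I$. Absorbing once more, we obtain
$$\langle\Phi_a\rangle\le C,\qquad e_r\le C(r^{1+\gamma}+h+\Delta^+). \tag{4.7}$$

*Step 3: removal of the small scales.* We have $w=\chi_\varepsilon*w$. In both cases $\omega_r*|L_aw|\le C\omega_r*|L_af|$ for $r\ge\varepsilon$. Lemma 3.4(b), applied to $w$, and (4.7) give
$$\langle|D^3w-D^3(\chi_R*w)|\rangle\le CR^\gamma+C(h+\Delta^+)/\varepsilon.$$
Now average (4.5). Using this bound, (4.4), (4.7), Lemma 3.2(e) and (3.1), we arrive at (4.3). ∎

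### 4.3 Proof of Theorems 2.3 and 2.4

*Step 1: the error bound.* Take $R=1$ in (4.3). By (3.2), $|D^3(\chi_1*w)|\le C$, so $\Delta\ge-Ch$. This is also true when $\Delta>\varepsilon$. Taking the supremum over strategies gives $U(0,0)\le u(0,0)+Ch$. Taking it over scenarios gives $u(0,0)\le U(0,0)+Ch$. For $n\le C$ the bound follows from (3.2). This proves Theorem 2.3(i).

*Step 2: convergence at a fixed scale.* Fix $x$ and $t<1$. Apply part (i) to $\phi(x+\sqrt{1-t}\,\cdot)$ with $\lfloor n(1-t)\rfloor$ summands. Since $\phi$ is Lipschitz, this gives $U(t,x)\to u(t,x)$. For $t\ge1$ the two functions coincide.

For fixed $R$, the functions $D^3(\chi_R*w)$ are bounded and Lipschitz uniformly in $n$, by (3.2). By dominated convergence they tend locally uniformly to $D^3(\chi_R*u)$, in both cases. Define
$$J_R(\mathcal S)=\tfrac16\langle\kappa:D^3(\chi_R*u)\rangle.$$
By (4.1), $|J-J_R|\le CR^\gamma$ on responsive scenarios.

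*Step 3: the lower bound.* Assume (2.1) from now on, and write $A_n=(U(0,0)-u(0,0))/h$. Let $\mathcal S$ be responsive. In case $(-)$ we have $\Delta=hA_n=O(h)$. So (4.3) gives $\liminf A_n\ge J_R(\mathcal S)-CR^\gamma$. Letting $R\to0$,
$$\liminf_{n\to\infty}A_n\ge J(\mathcal S). \tag{4.8}$$

*Step 4: the upper bound and selection.* Take strategies as in Theorem 2.4; they exist by dynamic programming. Let
$$(V^n_t,K^n_t)=\int_0^t(a,\kappa)(\nu_{\lfloor ns\rfloor})\,ds.$$
These processes are uniformly Lipschitz, with difference quotients in the compact convex set $\mathcal K$. Burkholder's inequality gives $E|X^n_t-X^n_s|^3\le C|t-s|^{3/2}$. Hence $(X^n,V^n,K^n)$ is tight.

Consider any subsequence converging in law, with limit $(X,V,K)$. By the third-moment bound, $X$ and $X^{\otimes2}-V$ are martingales in the filtration of $(X,V,K)$. The derivative of $(V,K)$ lies in $\mathcal K$ and has a progressively measurable version. The limit is therefore a scenario $\mathcal S^*$. It is responsive, because $E\phi(X_1^n)\to u(0,0)$.

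For bounded continuous $F$, the integral $\int_0^1F(t,X_t):dK_t$ is continuous under uniform convergence of $(X,K)$ with bounded Lipschitz constants for $K$. With Step 2, this gives
$$\tfrac16\langle\kappa:D^3(\chi_R*w)\rangle\to J_R(\mathcal S^*)$$
along the subsequence. In case $(+)$ we have $\Delta=-hA_n+o(h)=O(h)$. Apply (4.3) and then let $R\to0$. Along the subsequence,
$$\limsup A_n\le J(\mathcal S^*).$$
Comparison with (4.8) shows that $\mathcal S^*$ maximizes $J$, and that $A_n\to\max J$ along the subsequence. Every subsequence has a further convergent one, so both theorems follow. ∎

## 5. Examples

Throughout this section, (2.1) holds. Itô's formula gives $u(0,0)-E\phi(X_1)=\langle L_au\rangle$. So a scenario is responsive exactly when $L_{a_t}u(t,X_t)=0$ almost everywhere.

### 5.1 Dimension one

Let $\Theta=[\underline\sigma^2,\overline\sigma^2]$. Let $\kappa^+(b)$ and $\kappa^-(b)$ be the largest and smallest $\kappa$ with $(b,\kappa)\in\mathcal K$. Let $\sigma_*$ be the feedback of [18], equal to $\overline\sigma$ where $u_{xx}\ge0$ and to $\underline\sigma$ elsewhere.

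**Corollary 5.1.** *Suppose in addition that $\{u_{xx}=0\}$ is Lebesgue null in $(0,1)\times\mathbb R$. Let $\mu_t$ be the law at time $t$ of $dX^*_t=\sigma_*(t,X_t^*)\,dW_t$, $X^*_0=0$. Then*
$$A(\phi)=\frac16\int_0^1\!\!\int_{\mathbb R}\Big[\kappa^+(\sigma_*^2)\,(u_{xxx})^+-\kappa^-(\sigma_*^2)\,(u_{xxx})^-\Big]\,\mu_t(dx)\,dt.$$

*Proof.* By Krylov's estimate [12, Chapter 2], a scenario spends no time in a Lebesgue null subset of space-time. So every responsive scenario solves the stated equation. Its law is unique, because a one-dimensional martingale problem with bounded, measurable, uniformly positive diffusion coefficient is well posed [22, Exercise 7.3.3]. It remains to maximize over $\kappa_t$ pointwise. ∎

Thus the Fokker–Planck flow studied in [18] is the weight in the Edgeworth coefficient.

For $\phi(x)=|x|$, the function $u_{xx}(t,\cdot)$ is twice the $N(0,\overline\sigma^2(1-t))$ density, and $X^*=\overline\sigma W$. A Gaussian integral gives
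$$E\,(u_{xxx})^\pm(t,X_t^*)=\frac1{\pi\overline\sigma^2}\sqrt{\frac t{1-t}}.$$
Since $\int_0^1\sqrt{t/(1-t)}\,dt=\pi/2$, we obtain
$$\mathbb E|S_n|=\overline\sigma\sqrt{\frac{2n}\pi}+\frac{\kappa^+(\overline\sigma^2)-\kappa^-(\overline\sigma^2)}{12\,\overline\sigma^2}+o(1).$$
The constant term vanishes for a single law. It is positive exactly when the third moment at the largest variance is uncertain. In particular, the rate in Theorem 2.3(i) cannot be improved.

### 5.2 Skewness selects a responsive distribution

Let $Z$ be bounded, with mean $0$, variance $1$ and $EZ^3=m\ne0$. Let $Z'$ be an independent symmetric sign. Let $\Xi$ consist of the mixtures of the laws of
$$\big(Z,\ \tfrac12Z+\tfrac{\sqrt3}2Z'\big)\qquad\text{and}\qquad\big(-Z,\ \tfrac12Z+\tfrac{\sqrt3}2Z'\big).$$
The mixtures are indexed by $b\in[-1,1]$, with $a_{11}=a_{22}=1$, $a_{12}=b/2$, $\kappa_{111}=bm$ and $\kappa_{222}=m/8$. The $G$-normal limit does not depend on $Z$.

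Take $\phi(x)=\cos x_1+\cos x_2$. Then $u=e^{-(1-t)/2}\phi$, and every scenario is responsive. Each coordinate is a standard Brownian motion, so
$$J=\frac m6E\int_0^1e^{-(1-t)/2}\,b_t\sin X_t^1\,dt.$$
The maximum forces $b_t=\operatorname{sgn}(m\sin X^1_t)$, and
$$A(\phi)=\frac{|m|}6c_0,\qquad c_0=\int_0^1e^{-(1-t)/2}E|\sin W_t|\,dt.$$
By Theorem 2.4 and Lévy's characterization, the terminal laws of the strategies in that theorem converge to the law $\mu$ of
$$\Big(W_1,\ \ \frac12\int_0^1\operatorname{sgn}(m\sin W_t)\,dW_t+\frac{\sqrt3}2W_1'\Big),$$
where $W,W'$ are independent Brownian motions. Itô's formula gives $\int x_2\cos x_1\,d\mu=-\frac12c_0\operatorname{sgn}m$. So the same $G$-normal limit and the same measurement produce different sampled distributions for $m>0$ and $m<0$, however small $|m|$ is.

## 6. Conclusions

For nondegenerate increments with uniformly integrable third moments, and for measurements satisfying Assumption 2.2, Peng's central limit theorem has a one-term Edgeworth expansion. Its coefficient is the value of a second control problem, posed on the responsive scenarios. The same problem restricts which responsive distributions a forward recursion can produce in the limit.

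The results do not cover degenerate covariances, indicator functions, or all the Lipschitz functions allowed in [21]. They give no rate for the remainder. For symmetric increments, including the trinomial tree of [18], the coefficient is zero and the selection criterion does not distinguish between responsive scenarios.

## Appendix A. Full Proofs of the Lemmas

### A.1 Proof of Lemma 3.1

Let $Z_s$ be the signed distance from $x+X_s$ to one of the hyperplanes. Put $\alpha=\lambda^2/12$ and
$$\psi(\tau,y)=\frac{\tau^{-\alpha/2}}{1+q},\qquad q=\frac{\lambda y^2}{6\tau}.$$
For $b\in[\lambda,\lambda^{-1}]$, differentiation gives
$$\psi_\tau-\frac b2\psi_{yy}\ge\frac\psi\tau\Big[-\frac\alpha2+\frac q{2(1+q)}+\frac{\lambda^2}{6(1+q)^2}\Big]\ge0.$$
The last inequality is checked separately for $q\le1$ and $q\ge1$.

Let $h\le\rho\le1$. In a scenario, $\psi(\rho^2+t-s,Z_s)$ is a supermartingale for $s\le t$. In a strategy, Taylor's formula shows that the step ending at $\tau=\rho^2+jh^2$ increases its mean by at most $Ch^3\tau^{-(\alpha+3)/2}$. These errors sum to at most $Ch\rho^{-\alpha-1}$. Since $t\ge\frac12$ and $\psi(\rho^2,y)\ge\frac12\rho^{-\alpha}$ for $|y|\le\rho$,
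$$P(|Z_t|\le\rho)\le C(\rho^\alpha+h/\rho).$$
Taking $\rho=\sqrt{r+h}$ gives $P(|Z_t|\le r)\le C(r+h)^\gamma$ when $r+h\le1$. For $r+h>1$ this bound is trivial. Hence
$$E(r+|Z_t|)^{-1}\le C\sum_{j\ge0}(2^jr)^{-1}(2^jr+h)^\gamma\le C(r+h)^\gamma/r.$$
Sum over the hyperplanes. ∎

### A.2 Proof of Lemma 3.2

(a) By Assumption 2.2,
$$|\phi-\ell_x|(x+y)\le C|y|^{1+\gamma}+C|y|\mathbf 1_{\{|y|\ge\operatorname{dist}(x,H)\}}\le Ck(x,r)(r^2+|y|^2). \tag{A.1}$$
The value $v(1+s,x+y)$ is a supremum of expectations $E\phi(x+y+Y)$ with $EY=0$ and $E|Y|^2\le C|s|$. This gives (a).

(b) Differentiate the Gaussian kernel and use (A.1) with $r=\rho$. This gives
$$|\partial^\beta(v-\ell_x)|\le Ck(x,\rho)\rho^{2-|\beta|}\quad\text{on }Q_{\rho/2}(z),\quad|\beta|\le4.$$
For $|\zeta|\le\rho/2$, apply Taylor's formula. For larger $\zeta$, both $|v-\ell_x|$ and $|P_z^2v-\ell_x|$ are at most $Ck(x,\rho)|\zeta|^2$ at $z+\zeta$, the first by (a).

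(c) For $t>1$ use (b). For $U$ and $1-h^2<t<1$, use (a) with $r=h$ and the fact that $k$ decreases in $r$. Elsewhere use (3.3).

(d) Let $t\le1$ and $\delta=\delta(z)$. Either $\delta\le4\varepsilon$, or the support of $\Lambda$ is at distance at least $\delta/2$ from $z$. In both cases
$$\omega_\varepsilon*\Lambda(z)\le C(\varepsilon/\delta)^5\,\omega_\delta*\Lambda(z).$$
The definition of $k$ gives
$$k(x+y,\rho)\le k(x,\delta)\Big(1+\frac{\delta+|y|}\rho\Big). \tag{A.2}$$
By scaling, $\int\omega_\delta(s,y)(\delta+|y|)|1-t-s|^{-1/2}\,ds\,dy\le C$. Hence $\omega_\delta*\Lambda(z)\le Ck(x,\delta)$, and (d) follows.

(e) Since $B$ varies by a bounded factor on each $Q_\varepsilon$, we have $B\le C\omega_\varepsilon*B$. So it suffices to bound the two convolutions.

First take $t<\frac12$. At times up to $\frac34$ we have $\Lambda=0$ and $B\le C$. At later times, $\omega_r\le Cr^5\omega$ by (2.2). Both $\Lambda$ and $B$ have integrals at most $C$ over unit cubes, because the integral of $k(\cdot,\rho)$ over a spatial unit cube is at most $C\rho^{\gamma-1}$. Therefore $\omega_r*\Lambda\le Cr^5$ and $\omega_r*B\le C$ for $t<\frac12$.

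For $t\ge\frac12$, Lemma 3.1 gives, uniformly in $y$,
$$E\Lambda(1+s,X_t+y)\le C|s|^{-1/2}(|s|^{1/2}+h)^\gamma\mathbf 1_{\{s>-h^2\}},\qquad EB(1+s,X_t+y)\le C|s|^{\gamma/2-1}.$$
The time marginal of $\omega_r$ is a constant multiple of $r^{-2}(1+|s|^{1/2}/r)^{-7}$. It varies by a bounded factor over a time step, so sums over grid times can be replaced by integrals. The bound for $B$ follows because $|s|^{\gamma/2-1}$ has bounded integrals over unit intervals. For $\Lambda$, integrating first over $t\le1$ leaves at most
$$C\int_{-h^2}^\infty|s|^{-1/2}(|s|^{1/2}+h)^\gamma(1+|s|^{1/2}/r)^{-5}\,ds\le Cr^{1+\gamma}.\qquad∎$$

### A.3 Proof of Lemma 3.3

Since $K$ is even in $y$, Lemma 3.2(a) gives $|F(1,x)-\phi(x)|\le Cr^2k(x,r)$. Lemma 3.1 then bounds the terminal term. For the initial term it suffices to find a vector $p_0$ such that
$$|v(s,y)-v(0,0)-p_0\cdot y|\le C(h+|\zeta|)^{1+\gamma}. \tag{A.3}$$
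We shall have $|p_0|\le C$. By (3.2), we may therefore assume that $h+|\zeta|$ is smaller than a fixed constant. For $u$, (A.3) follows from (EK). We prove it for $U$, writing $V=U(0,\cdot)$.

*Time increments.* Let $|s|\le\frac14$ and $\rho^2=|s|+h^2$. In some order, $U(s,\cdot)$ and $V$ are $\mathcal T^m\phi$ and $\mathcal T^m\mathcal T^j\phi$, with $\frac12\le mh^2\le1$ and $jh^2\le\rho^2$. Lemma 3.2(a) gives $|\mathcal T^j\phi-\phi|\le C\rho^2k(\cdot,\rho)$. By Lemma 3.1,
$$\sup_x|U(s,x)-V(x)|\le C\rho^{1+\gamma}. \tag{A.4}$$

*Lower bound in space.* For each $x$, take a strategy that attains $V(x)$ up to $h^2$, and put $p_x=Ep(x+X_1)$. Use the same strategy from $x+y$. By (A.1) with $r=h+|y|$ and Lemma 3.1,
$$V(x+y)\ge V(x)+p_x\cdot y-C(h+|y|)^{1+\gamma}. \tag{A.5}$$

*Upper bound in space.* Fix $y_0$ with $\rho=h+|y_0|$ small, and fix $\nu\in\Xi$. Let $Y$ be $h$ times a sum of $j$ independent vectors of law $\nu$. For a unit vector $e$, the variable $e\cdot Y$ is centered, has variance at least $\lambda jh^2$, and has third absolute moment at most $C(jh^2)^{3/2}$. By Hölder's inequality, $E(e\cdot Y)^+\ge ch\sqrt j$. The Paley–Zygmund inequality gives $P(e\cdot Y\ge c_1h\sqrt j)\ge c$ for some $c_1>0$. Choose $j=\lceil(\rho/(c_1h))^2\rceil$. Then
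$$P\big(e\cdot(Y-y_0)\ge0\big)\ge c\quad\text{for every }e. \tag{A.6}$$

Let $l_0(y)=V(0)+p_0\cdot y$ and $l_1(y)=V(y_0)+p_{y_0}\cdot(y-y_0)$. By dynamic programming, (A.4) and (A.5),
$$V(0)\ge EU(jh^2,Y)\ge E\max(l_0,l_1)(Y)-C\rho^{1+\gamma}.$$
Since $El_0(Y)=V(0)$, we get $E(l_1-l_0)^+(Y)\le C\rho^{1+\gamma}$. By (A.6), the affine function $l_1-l_0$ is at least as large at $Y$ as at $y_0$ with probability at least $c$. Hence
$$V(y_0)-V(0)-p_0\cdot y_0=(l_1-l_0)(y_0)\le C\rho^{1+\gamma}.$$
Together with (A.4) and (A.5), this proves (A.3). ∎

### A.4 Proof of Lemma 3.4

Write $f=\chi_1*f+\sum_{r\le1/2}f^r$, where $f^r=(\chi_r-\chi_{2r})*f$. The Fourier transform of $\chi_1-\chi_2$ has compact support away from the origin. The symbol of $L_a$ vanishes only at the origin. Hence $\chi_1-\chi_2=L_a\psi^a$, where $\psi^a$ stays in a bounded subset of the Schwartz class as $a$ ranges over $\Theta$. It follows that $f^r=r^2(\psi^a)_r*L_af$, and
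$$|\partial^\beta f^r|\le Cr^{2-|\beta|}g_r,\qquad|\beta|\le4. \tag{A.7}$$
This proves (b).

Fix $z$, and let $m\in\{2,3\}$. All convolutions and all $g_r$ below are evaluated at $z$. For $\rho\le r$,
$$\omega_\rho*|f^r-P^m_zf^r|\le C(\rho/r)^{m+1}r^2g_r. \tag{A.8}$$
Indeed, on $Q_r(z)$ we use Taylor's formula and (A.7). Outside it we use $\omega_\rho\le C(\rho/r)^5\omega_r$ and $\omega_r*\omega_r\le C\omega_r$. For $r<\rho$, (A.7) and (2.2) give
$$\omega_\rho*|f^r|\le Cr^2g_\rho,\qquad\omega_\rho*|P^m_zf^r|\le C(\rho/r)^mr^2g_r. \tag{A.9}$$
The Taylor remainder of $\chi_1*f$ contributes at most $C\rho^{m+1}$.

For (a) we may take $\rho$ dyadic. If $\varepsilon\le\rho\le1$, summing these estimates with $m=2$ gives
$$\omega_\rho*|f-P|\le C\rho^3+C\rho^3\sum_{\rho\le r\le1}\frac{g_r}r+C\rho^2g_\rho+C\rho^2\sum_{\varepsilon\le r<\rho}g_r\le C\rho^3\Psi_a.$$
If $\rho>1$, replace the first bound in (A.9) by $|f-\chi_1*f|\le C$.

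For (c), the sum of the polynomials $P^3_zf^r$ converges by (A.7). The same summation with $m=3$ gives
$$\rho^{-3}\,\omega_\rho*|f-P|\le C\rho+C\sum_{r\le1}\min(1,\rho/r)\,\frac{g_r}r.$$
The right side tends to zero by dominated convergence. ∎

### A.5 Proof of Lemma 3.5

Fix $z$ and abbreviate $\delta=\delta(z)$, $\Psi=\Psi_a(z)$, $\Phi=\Phi_a(z)$. For a given $\zeta$, put $r=\varepsilon+|\zeta|$.

*Large scales and $t\ge1$.* Suppose that $r\ge\delta/20$ or $t\ge1$. Then some $P'\in\mathcal P_2$ satisfies $|f-P'|\le CB(z)r^3$ on $Q_r(z)$. If $r\ge\delta/20$, this follows from Lemma 3.2(a) at scale $\delta$. Otherwise $\sqrt{t-1}$ is comparable to $\delta$, and it follows from Lemma 3.2(b). Both estimates hold on all of $\mathbb R^{1+d}$, so they pass to the convolution with $\eta_\varepsilon$.

By Lemma 3.4(a), the mean of $|P-P'|$ over $Q_r(z)$ is at most $C\Phi r^3$. Equivalence of norms on $\mathcal P_2$ gives $|f-P|\le C\Phi r^3$ on $Q_r(z)$.

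It remains to treat $t<1$ and $r<\delta/20$. Then $1-t\ge(19\delta/20)^2$. At all times within $16r^2$ of $t$, the distance to time $1$ is comparable to $\delta^2$.

*Case $(+)$.* For every $b\in\Theta$, the function $L_bP$ is constant. Lemmas 3.2(c), 3.2(d) and 3.4(a) give
$$L_bP=\eta_\varepsilon*L_bu\,(z)-(L_b\eta_\varepsilon)*(u-P)(z)\ge-C\varepsilon\Phi.$$
Since $G$ is subadditive and $u$ solves (1.1), on $Q_{4r}(z)$ we have
$$\partial_t(u-P)+G\big(D^2(u-P)\big)\ge\min_{b\in\Theta}L_bP\ge-C\varepsilon\Phi.$$
Now (LM) and Lemma 3.4(a) give $\sup_{Q_r(z)}(u-P)\le C\Phi r^3$.

*Case $(-)$.* Put $q=w-P$ and
$$N=\sup_{\zeta'}\frac{q^-(z+\zeta')}{(\varepsilon+|\zeta'|)^3}.$$
This is finite, because $q$ grows at most quadratically. Since $w=\chi_\varepsilon*w$, we have $P=P_z^2w$, and
$$L^h_\nu P=L_aw(z)\le C\omega_\varepsilon*|L_aw|\,(z)\le C\varepsilon\Psi.$$
By Lemma 3.2(c), (d) and (A.2), for $|s|\le2r^2$ and all $y$,
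$$L^h_\nu q(t+s,x+y)\ge-C\varepsilon\Phi\,(1+|y|/\delta). \tag{A.10}$$

Let $\vartheta\in(0,\frac12]$ be a constant to be chosen, and take $n$ so large that $h\le\vartheta\varepsilon$. Put $m=\lceil\vartheta^2r^2/h^2\rceil$. Let $Z_i$ be $h$ times a random walk with step law $\nu$. Let $j$ be independent of it and uniform on $\{m+1,\dots,2m\}$. Then $jh^2\le4\vartheta^2r^2\le r^2$. Summing (A.10) along the walk gives
$$q(z+\zeta)\ge Eq\big(z+\zeta+(jh^2,Z_j)\big)-C\Phi r^3. \tag{A.11}$$

On $\{|Z_j|>r\}$ the integrand is at least $-27N|Z_j|^3$. This event contributes at least $-C\vartheta^3Nr^3$, with $C$ independent of $\vartheta$.

For the other event, Assumption 2.1 gives $|\hat\nu(\xi)|\le e^{-\lambda|\xi|^2/4}$ for $|\xi|\le c$. Since $h/\varepsilon$ is small, Esseen's concentration inequality [6] yields
$$\sup_yP(|Z_i-y|\le\varepsilon)\le C\varepsilon^d\int_{|\xi|\le1/\varepsilon}|\hat\nu(h\xi)|^i\,d\xi\le C\Big(\frac\varepsilon{h\sqrt i}\Big)^d.$$
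Hence the law of $(jh^2,Z_j)$ gives mass at most $C_\vartheta(\varepsilon/r)^{d+2}$ to every set $Q_\varepsilon(z')$. Its restriction $\mu$ to $\{|y|\le r\}$ is supported in $Q_{2r}(0)$. These two facts and (2.2) give $\mu*\omega_\varepsilon\le C_\vartheta\omega_r$.

Since $q=\chi_\varepsilon*q$, we have $|q|\le C\omega_\varepsilon*|q|$. By Lemma 3.4(a),
$$\int|q(z+\zeta+\zeta')|\,\mu(d\zeta')\le C_\vartheta\,\omega_r*|q|\,(z)\le C_\vartheta\Psi r^3.$$
Insert both contributions into (A.11), and take the supremum over $\zeta$, including the large scales already treated. We obtain $N\le C_\vartheta\Phi+C\vartheta^3N$. Choosing $\vartheta$ with $C\vartheta^3\le\frac12$ gives $N\le C\Phi$. ∎
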